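# Lower bounds on the size of reformulations in distributionally robust K-adaptability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust $K$-adaptability problems with objective uncertainty have compact mixed-integer linear reformulations when the disutility is piecewise affine. A smooth disutility can be linearized to accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ pieces. We prove that the exponent $1/2$ is optimal, even up to factors polynomial in the number $Q$ of uncertain parameters. The result covers all formulations that approximate the objective at every (continuous) first-stage decision, use convex constraints of bounded dimension, and have at most $Q^{1-\delta}$ binary variables for a fixed $\delta>0$. For large fixed $K$, exact formulations of this kind need size $Q^{\Omega(K)}$, and so do semidefinite formulations with the same limit on binary variables. The bounds hold for every normalized disutility that is smooth and positively curved near the origin. They use no complexity-theoretic assumption.

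*Keywords:* Distributionally robust optimization; Two-stage problems; Extended formulations

## 1. Introduction

This paper is concerned with the $K$-adaptability problem

$$
\begin{array}{ll}
\text{minimize} & \displaystyle\sup_{\mathbb P\in\mathcal P}\ \mathbb P\text{-OCE}_U\Big[\tilde{\boldsymbol\xi}^\top\boldsymbol C\boldsymbol x+\min_{k\in[K]}\tilde{\boldsymbol\xi}^\top\boldsymbol Q\boldsymbol y^k\Big]\\[2mm]
\text{subject to} & \boldsymbol x\in\mathcal X,\quad \boldsymbol y^k\in\mathcal Y,\quad \boldsymbol T\boldsymbol x+\boldsymbol W\boldsymbol y^k\le\boldsymbol h\quad\forall k\in[K],
\end{array}
\tag{1}
$$

in which risk is measured by the optimized certainty equivalent [2]

$$
\mathbb P\text{-OCE}_U[\tilde Z]=\inf_{\theta\in\mathbb R}\ \theta+\mathbb E_{\mathbb P}\big[U(\tilde Z-\theta)\big].
$$

A first-stage decision $\boldsymbol x\in\mathbb R^N$ and $K$ binary policies $\boldsymbol y^k$ are fixed in advance, and the cheapest policy is used once $\tilde{\boldsymbol\xi}\in\mathbb R^Q$ is known. The ambiguity set $\mathcal P$ prescribes a polyhedral support and bounds on the expectations of convex piecewise linear functions.

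Hanasusanto, Kuhn and Wiesemann [9, Theorem 1] convert (1) into a mixed-integer linear program (MILP) when the disutility $U$ has $I$ affine pieces. Their MILP is polynomial in $K$ and $Q$, and it repeats its main block of constraints $I$ times. The entropic risk and the monotone mean–variance risk are therefore covered only approximately, with $O(\varepsilon^{-1/2})$ repetitions for accuracy $\varepsilon$.

One might expect this cost to be avoidable. Both of these disutilities have small conic representations, and second-order cones have lifted polyhedral approximations whose size is logarithmic in $1/\varepsilon$ [1]. If the support is a simplex and $K=1$, then problem (1) indeed has an exact reformulation with only $Q$ nonlinear constraints.

We show that the cost cannot be avoided once $K$ is a large constant, even for a simplex support and a single linear moment constraint. Consider formulations that approximate the objective at every $\boldsymbol x\in\mathcal X=[-1,1]^N$, with convex constraints of bounded dimension and at most $Q^{1-\delta}$ binary variables. For a constant $K_0=K_0(\delta)$, every $K\ge K_0$, large $Q$ and $\varepsilon\le Q^{-K_0}$, such formulations need

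$$
\min\big\{\varepsilon^{-1/2+\delta},\ Q^{K/K_0}\big\}
$$

constraints in the worst case. The first term matches the exponent of the MILP in [9] up to $\delta$. The second matches an enumeration of scenarios up to a constant factor in the exponent. It follows that the factor $I$ in [9] cannot be reduced to $I^{1-\delta}$ within this class of formulations.

Related work on $K$-adaptability studies the number of policies and the computational complexity of the problem; see [9,12,17]. The closest negative result that we know of is due to Chen and Sim [6], who show that evaluating the worst-case entropic risk under mean and support information is NP-hard; see also [11, Section 5.3]. NP-hardness gives no unconditional size bound, and it does not identify the dependence on $\varepsilon$ or $K$. Unconditional bounds for mixed-integer formulations with a limited number of integer variables are proved in [4,10], for linear constraints and classical combinatorial polytopes.

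Our proofs use several existing ideas. Polytopes that follow a convex curve at many points underlie the hardness proofs in [14,15]. The passage from formulations to matrix factorizations is due to [7,18]. The analysis of pattern matrices through local distributions comes from [5,13], and our local distributions arise from the parity construction of [3]. The main new step is an encoding into (1) that works for every smooth disutility, needs few policies, and loses almost nothing in the exponent of $\varepsilon$.

Section 2 defines the instances and formulations and records the upper bounds. Section 3 proves the main lower bound, and Section 4 treats semidefinite formulations.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\mathbf e$ and $\mathbf e_k$ are the all-ones vector and the $k$th unit vector. The restriction of a tuple $\boldsymbol a$ to an index set $e$ is $\boldsymbol a_e$. Expectations without a subscript refer to the uniform distribution on a finite set. Negative powers of zero equal $+\infty$.

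## 2. Problem formulation

*Disutility.* We call $U:\mathbb R\to\mathbb R$ *smooth* if it is convex, nondecreasing and infinitely differentiable near $0$, with

$$U(0)=0,\qquad U'(0)=1,\qquad U''(0)>0.$$

Examples are $U(u)=\exp(u)-1$, which yields the entropic risk, and $U(u)=(\max\{1+u,0\}^2-1)/2$, which yields the monotone mean–variance risk.

*Instances.* A *simplex instance* of (1) has no linking constraints and satisfies

$$
\mathcal X=[-1,1]^N\ \text{ with }N\le Q,\qquad \mathcal Y=\{\mathbf e_1,\dots,\mathbf e_K\},\qquad \Xi=\{\boldsymbol\xi\in\mathbb R^Q_+:\mathbf e^\top\boldsymbol\xi=1\}.
$$

Its ambiguity set is nonempty and consists of all distributions on $\Xi$ with $\mathbb E_{\mathbb P}[\boldsymbol g^\top\tilde{\boldsymbol\xi}]\le c$. To fix the scale of $\varepsilon$, we require $|\boldsymbol\xi^\top\boldsymbol C\boldsymbol x+\boldsymbol\xi^\top\boldsymbol Q\boldsymbol y|\le1$ on $\Xi\times\mathcal X\times\mathcal Y$. It is optimal to select every element of $\mathcal Y$, so the objective value of $\boldsymbol x$ is

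$$
V(\boldsymbol x)=\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-OCE}_U\big[Z(\boldsymbol x,\tilde{\boldsymbol\xi})\big],\qquad Z(\boldsymbol x,\boldsymbol\xi)=\boldsymbol\xi^\top\boldsymbol C\boldsymbol x+\min_{k\in[K]}\boldsymbol\xi^\top\boldsymbol Q\mathbf e_k .
$$

*Formulations.* A formulation with $r$ constraints of *width* $\ell$ and $B$ binary variables is a system

$$
A_i(\boldsymbol x,t,\boldsymbol\zeta,\boldsymbol b)\in\mathcal C_i\quad\forall i\in[r],\qquad \boldsymbol b\in\{0,1\}^B,
\tag{2}
$$

where the maps $A_i$ are affine, the sets $\mathcal C_i\subseteq\mathbb R^\ell$ are convex, and $\boldsymbol\zeta$ is a continuous vector of any dimension. Let $\hat V(\boldsymbol x)$ be the infimum of $t$ subject to (2). We call (2) an *$\varepsilon$-formulation* if $|\hat V-V|\le\varepsilon$ on $\mathcal X$, and *exact* if this holds with $\varepsilon=0$. A *semidefinite formulation of order $r$* is defined in the same way, with one $r\times r$ linear matrix inequality replacing the constraints $A_i(\cdot)\in\mathcal C_i$.

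The data of (2) may depend on the instance in any way. Width three covers linear, exponential cone and power cone constraints. A second-order cone of any dimension splits into linearly many constraints of width three.

Two formulations are readily available. One linearizes $U$, and the other enumerates scenarios.

**Proposition 1.** *Fix a smooth $U$. Every simplex instance has*

*(a) for each $\varepsilon\in(0,1]$, a linear $\varepsilon$-formulation with $K^2$ binary variables and $O(\varepsilon^{-1/2}(Q+K^2))$ constraints;*

*(b) an exact formulation with no binary variables and at most $K(Q+K)^K+2$ constraints of width two.*

**Proof.** The convex function $U(u)-u$ is minimized at $0$, and $|Z|\le1$. We may therefore restrict $\theta$ to $[-1,1]$.

For (a), let $I\ge3$. Choose $I-1$ points $(u,s)$ on the graph of $\partial U$ over $[-2,2]$, including its endpoints, that are equally spaced in $u+s$. Let $U_I$ be the maximum of the associated supporting lines and the line $u\mapsto u$. Between consecutive points $(u,s)$ and $(u',s')$, the error is at most $(u'-u)(s'-s)$. Hence

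$$
0\le U-U_I\le C_U/I^2\quad\text{on }[-2,2]
\tag{3}
$$

for a constant $C_U$. The restriction of $\theta$ is also valid for $U_I$, so replacing $U$ with $U_I$ changes $V$ by at most $C_U/I^2$. The claim follows from [9, Theorem 1], applied with $\boldsymbol x$ fixed.

For (b), consider the $K$ polytopes in $\Xi$ on which a given policy is cheapest. They do not depend on $\boldsymbol x$. Each has a standard form with $K$ equations and $Q+K-1$ variables, so the set $\mathcal V$ of all their vertices has at most $K(Q+K)^K$ elements.

Replace each scenario with a mean-preserving distribution on the vertices of a polytope that contains it. This preserves the moment constraint. It does not decrease $\mathbb E_{\mathbb P}[U(Z-\theta)]$ for any $\theta$, since $Z(\boldsymbol x,\cdot)$ is affine on each polytope. Distributions on $\mathcal V$ thus suffice. By the minimax theorem and LP duality, $V(\boldsymbol x)$ is the infimum of $t$ subject to

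$$
t\ge\theta+\alpha+c\beta,\qquad\beta\ge0,\qquad \alpha+\beta\,\boldsymbol g^\top\boldsymbol\xi\ge U(Z(\boldsymbol x,\boldsymbol\xi)-\theta)\quad\forall\boldsymbol\xi\in\mathcal V.\qquad\square
$$

## 3. Formulations of bounded width

Our main result is a lower bound that corresponds to both parts of Proposition 1.

**Theorem 1.** *For every $\delta\in(0,1/2)$ there is an integer $K_0$ with the following property. Fix a smooth $U$, a width $\ell$ and $K\ge K_0$. For all sufficiently large $Q$ and all $\varepsilon\in[0,Q^{-K_0}]$, there is a simplex instance with $Q$ uncertain parameters and $K$ policies such that every $\varepsilon$-formulation of width $\ell$ with at most $Q^{1-\delta}$ binary variables has at least*

$$\min\big\{\varepsilon^{-1/2+\delta},\ Q^{K/K_0}\big\}$$

*constraints.*

For large $K$, the first term applies when $1/\varepsilon$ is an arbitrarily high power of $Q$. The exponent $1/2$ therefore cannot be lowered at the expense of a fixed power of $Q$ and an arbitrary function of $K$. The theorem also limits exact reformulations in the piecewise affine setting of [9].

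**Corollary 1.** *Fix $\delta\in(0,1)$, a width $\ell$ and a smooth $U$. For every sufficiently large integer $C$ there is $K$ such that the following holds for all large $Q$ and $I=Q^C$. For some simplex instance with the piecewise affine disutility $U_I$, every exact formulation of width $\ell$ with at most $Q^{1-\delta}$ binary variables has at least $I^{1-\delta}$ constraints.*

**Proof.** Apply Theorem 1 with $\delta/4$ in place of $\delta$, and with $C\ge K_0$, $K=CK_0$ and $\varepsilon=C_U/I^2$. By (3), an exact formulation for $U_I$ is an $\varepsilon$-formulation for $U$. It has at least $\min\{(I^2/C_U)^{1/2-\delta/4},I\}$ constraints, which exceeds $I^{1-\delta}$ for large $Q$. $\square$

To prove Theorem 1, we first make $V$ detect the sign of a maximum over about $\varepsilon^{-1/2}$ points. We then show that a small formulation of $V$ would decompose a certain matrix into too few nonnegative matrices of low rank.

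### 3.1. Encoding a discrete maximum

Fix positive integers $m,j,w$ and a finite family $\mathcal E$ of subsets of $[m]$, each of size at most $w$. Repetitions are allowed. For an integer $q$, define the set of *digits* $\mathcal A=\{0,1/q,\dots,(q-1)/q\}$. The first-stage decision will consist of one table $x_e:\mathcal A^e\to[-1,1]$ for each $e\in\mathcal E$. Put

$$
\varphi_{\boldsymbol x}(\boldsymbol a)=\sum_{e\in\mathcal E}x_e(\boldsymbol a_e),\qquad
\Phi(\boldsymbol x)=\max_{\boldsymbol a\in\mathcal A^m}\varphi_{\boldsymbol x}(\boldsymbol a),
$$

$$
D=1+\lceil(2m+2)/j\rceil,\qquad \varepsilon_0=q^{-2(m+j+1)}.
$$

**Proposition 2.** *Fix a smooth $U$ and $K\ge2m(D+1)+2(2w+1)|\mathcal E|$. There are constants $V_0\in\mathbb R$ and $c_1,c_2>0$ such that, for all large $q$ and all $Q\ge3+m2^Dq+|\mathcal E|q^w$, some simplex instance with these first-stage decisions satisfies*

*(i) $V(\boldsymbol x)\le V_0+c_1\varepsilon_0$ whenever $\Phi(\boldsymbol x)\le0$;*

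*(ii) $V(\boldsymbol x)\ge V_0+c_2\,q\,\varepsilon_0\,\Phi(\boldsymbol x)$ whenever $\Phi(\boldsymbol x)\ge0$.*

In the construction, a scenario contains a distribution over each digit of $\boldsymbol a$. The policies penalize scenarios that are inconsistent, and the moment constraint charges for variance in the digits.

**Proof.** Implicit constants may depend on $U,m,j,w,\mathcal E$, but not on $q$, $\boldsymbol x$ or $\boldsymbol\xi$. Set $h=q^{-j}$, $\rho=1/(3q)$ and $\kappa_k=U^{(k)}(0)/k!$. Since $h^{D+1}\le\varepsilon_0$, Taylor's theorem gives a constant $c_0$ such that, for large $q$,

$$
\Big|U(h\tau)-\sum_{k=1}^D\kappa_kh^k\tau^k\Big|\le c_0\varepsilon_0\qquad\forall\tau\in[0,1].
\tag{4}
$$

*Step 1: Anchors.* Choose $u_0\in(0,1/2]$ such that $U$ is differentiable with $1/2\le U'\le2$ on $[-2u_0,2u_0]$, and $U'(-u_0)<1<U'(u_0)$. Let $\Gamma(u)=(U'(u),U(u))$, $u_1=-u_0$ and $u_2=u_0$. Choose $u_3\in[-u_0,u_0]$ such that the affine hull of

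$$\mathcal T=\operatorname{conv}\{\Gamma(u_1),\Gamma(u_2),\Gamma(u_3)\}$$

contains $\Gamma([-u_0,u_0])$. The relative interior of $\mathcal T$ contains a point of the form $(1,V_0)$. As $\Gamma$ is bounded on $[-u_0,u_0]$, there is a constant $\pi\in(0,1)$ with

$$
(1,V_0)\in\pi\,\Gamma(u)+(1-\pi)\,\mathcal T\qquad\forall u\in[-u_0,u_0].
\tag{5}
$$

*Step 2: The instance.* The vector $\boldsymbol\xi$ has three *anchor* coordinates $\xi_1,\xi_2,\xi_3$ and $n_0=m+|\mathcal E|$ blocks of further coordinates. Block $i\in[m]$ is indexed by the pairs $(a,\boldsymbol v)\in\mathcal A\times\{0,1\}^D$, and block $e\in\mathcal E$ is indexed by $\mathcal A^e$. Larger values of $Q$ are reached by duplicating an anchor coordinate, which leaves $V$ unchanged.

For a function $G$ on the index set of a block $J$, define the linear form $\langle G\rangle_J=n_0\sum_\iota G(\iota)\,\xi_{J,\iota}$. With the convention $v_0=1$, let

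$$
\mu_{ik}=\sum_{l=0}^k\binom kl\rho^l\,\langle a^{k-l}v_l\rangle_i,\qquad \mu_{m+1,k}=0\qquad(i\in[m],\ k\in[D]).
$$

The *residuals* are the linear forms

$$
\begin{array}{ll}
\langle1\rangle_J-\langle1\rangle_1 & \text{for all blocks }J,\\
\langle v_k\rangle_i-\mu_{i+1,k} & \text{for }i\in[m],\ k\in[D],\\
\langle a_i^k\rangle_e-\langle a^k\rangle_i & \text{for }e\in\mathcal E,\ i\in e,\ k\in\{1,2\}.
\end{array}
$$

There are at most $K/2$ of them, and their coefficients are $O(1)$. Let $\nu=\nu(\boldsymbol\xi)$ be their largest absolute value, and fix a constant $\Lambda>0$ with $\Lambda\nu\le u_0$ on $\Xi$. Define

$$
L(\boldsymbol x,\boldsymbol\xi)=\sum_{i=1}^3u_i\xi_i+h\mu_{11}+q\varepsilon_0\sum_{e\in\mathcal E}\langle x_e\rangle_e,
$$

$$
\boldsymbol g^\top\boldsymbol\xi=\sum_{i=1}^3U(u_i)\xi_i+\sum_{k=1}^D\kappa_kh^k\mu_{1k},\qquad c=V_0+c_0\varepsilon_0 .
$$

The last term of $L$ is bilinear and serves as $\boldsymbol\xi^\top\boldsymbol C\boldsymbol x$. Each residual gives two policies, whose costs are the remaining terms of $L$ plus or minus $\Lambda$ times that residual. We repeat columns of $\boldsymbol Q$ to obtain exactly $K$ policies. Then

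$$Z=L-\Lambda\nu.$$

Outside the anchors, the coefficients of $L(\boldsymbol x,\cdot)$ and $\boldsymbol g$ are $O(h)$. For large $q$ we thus have $|L|\le u_0$, and all costs lie in $[-2u_0,2u_0]\subseteq[-1,1]$.

Call a scenario *balanced* if every block has mass $1/n_0$. Its anchor coordinates then vanish, and each $\langle\cdot\rangle_J$ is an expectation.

*Step 3: Proof of (ii).* Given $\boldsymbol a\in\mathcal A^m$, define $\tau_{m+1}=0$ and $\tau_i=a_i+\rho\tau_{i+1}\in[0,1]$. Form a balanced scenario as follows. In block $i$, the digit equals $a_i$ surely, and the bits $v_k$ are independent with means $\tau_{i+1}^k$. Block $e$ is concentrated at $\boldsymbol a_e$. The binomial theorem gives $\mu_{ik}=\tau_i^k$, so $\nu=0$. By (4), this scenario satisfies

$$
Z=h\tau_1+q\varepsilon_0\varphi_{\boldsymbol x}(\boldsymbol a),\qquad \boldsymbol g^\top\boldsymbol\xi\le U(h\tau_1)+c_0\varepsilon_0 .
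$$

At the $i$th anchor vertex of $\Xi$ we have $Z=u_i$ and $\boldsymbol g^\top\boldsymbol\xi=U(u_i)$.

Let $\tilde u$ take the values $h\tau_1,u_1,u_2,u_3$ at these four scenarios. By (5), there is a distribution $\mathbb P$ on them, with mass $\pi$ on the first, such that $\mathbb E_{\mathbb P}[U'(\tilde u)]=1$ and $\mathbb E_{\mathbb P}[U(\tilde u)]=V_0$. In particular, $\mathbb P\in\mathcal P$. For every $\theta$, convexity gives

$$
\begin{aligned}
\theta+\mathbb E_{\mathbb P}[U(Z-\theta)]
&\ge\theta+\mathbb E_{\mathbb P}\big[U(\tilde u)+U'(\tilde u)(Z-\theta-\tilde u)\big]\\
&=V_0+\pi\,U'(h\tau_1)\,q\varepsilon_0\,\varphi_{\boldsymbol x}(\boldsymbol a).
\end{aligned}
$$

Choosing a maximizer $\boldsymbol a$ proves (ii) with $c_2=\pi/2$.

*Step 4: Balanced scenarios.* Assume from now on that $\Phi(\boldsymbol x)\le0$. We claim that

$$
U(L(\boldsymbol x,\boldsymbol\xi))\le\boldsymbol g^\top\boldsymbol\xi+O(\varepsilon_0+h\nu)\qquad\forall\boldsymbol\xi\in\Xi.
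\tag{6}
$$

First let $\boldsymbol\xi$ be balanced, and let $\bar a_i$ and $\sigma_i$ be the mean and variance of the digit in block $i$. Any two digits satisfy $|a-a'|\le q(a-a')^2$. Applying this to two independent copies and using Jensen's inequality yields

$$
\langle|a-\bar a_i|\rangle_i\le2q\sigma_i .
\tag{7}
$$

Put $\Delta_{ik}=\mu_{ik}-\mu_{i1}^k$. We have $\mu_{i1}=\bar a_i+\rho\langle v_1\rangle_i$, and $\langle v_l\rangle_i-\langle v_1\rangle_i^l=\Delta_{i+1,l}+O(\nu)$ for $l\ge2$. Expanding $\mu_{i1}^k$ therefore gives

$$
\Delta_{ik}=\sum_{l=0}^k\binom kl\rho^l\big\langle(a^{k-l}-\bar a_i^{k-l})v_l\big\rangle_i+\sum_{l=2}^k\binom kl\rho^l\bar a_i^{k-l}\Delta_{i+1,l}+O(\nu).
$$

In the first sum, the term $l=0$ is $O(\sigma_i)$ by a second-order expansion at $\bar a_i$. The other terms are $O(\rho q\sigma_i)=O(\sigma_i)$ by (7). Hence

$$
\max_k|\Delta_{ik}|=O\big(\sigma_i+\rho^2\max_k|\Delta_{i+1,k}|+\nu\big).
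$$

For $k=2$ we need a lower bound. Since $0\le v_1\le1$ and $a-\bar a_i$ has mean zero, (7) implies $\langle(a-\bar a_i)v_1\rangle_i\ge-q\sigma_i$. As $1-2\rho q=1/3$, we obtain

$$
\Delta_{i2}\ge\sigma_i/3+\rho^2\Delta_{i+1,2}-O(\nu).
$$

Let $\sigma=\sum_{i=1}^m\rho^{2(i-1)}\sigma_i$. Starting from $\Delta_{m+1,k}=0$, the two recursions give $|\Delta_{1k}|=O(\sigma+\nu)$ and $\Delta_{12}\ge\sigma/3-O(\nu)$. Now $\mu_{11}\in[0,1]$, $\Delta_{11}=0$ and $\kappa_2>0$. Thus (4) shows that, for large $q$,

$$
\boldsymbol g^\top\boldsymbol\xi\ \ge\ U(h\mu_{11})+\kappa_2h^2\sigma/4-O(\varepsilon_0+h\nu).
\tag{8}
$$

Next, let $a_i^\star$ be a digit closest to $\bar a_i$, so that $(a_i^\star-\bar a_i)^2\le\sigma_i$. The last group of residuals gives

$$\langle(a_i-a_i^\star)^2\rangle_e\le2\sigma_i+3\nu\qquad\forall i\in e.$$

In block $e$, the event $a_i\ne a_i^\star$ thus has probability at most $q^2(2\sigma_i+3\nu)$. Consequently,

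$$
\sum_{e\in\mathcal E}\langle x_e\rangle_e\le\varphi_{\boldsymbol x}(\boldsymbol a^\star)+O(q^{2m}\sigma+q^2\nu).
$$

Here $\varphi_{\boldsymbol x}(\boldsymbol a^\star)\le0$. Since $q\varepsilon_0=h^2q^{-2m-1}$, and $U$ is nondecreasing and $2$-Lipschitz on the relevant interval, it follows that

$$
U(L)\le U(h\mu_{11})+O(h^2\sigma/q+h\nu).
$$

For large $q$, the term in $\sigma$ is dominated by its counterpart in (8). This proves (6) for balanced scenarios.

*Step 5: Proof of (i).* Suppose that $\boldsymbol\xi$ has no anchor mass. The numbers $\langle1\rangle_J$ then have average $1$ and differ pairwise by at most $2\nu$. Rescaling each block, and filling empty blocks arbitrarily, produces a balanced $\boldsymbol\xi'$ with $\|\boldsymbol\xi-\boldsymbol\xi'\|_1\le2\nu(\boldsymbol\xi)$. Hence $\nu(\boldsymbol\xi')=O(\nu(\boldsymbol\xi))$, while $U(L)$ and $\boldsymbol g^\top\boldsymbol\xi$ change by $O(h\nu(\boldsymbol\xi))$. So (6) holds at $\boldsymbol\xi$.

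A general scenario is a convex combination of the anchor vertices and a scenario $\boldsymbol\xi''$ without anchor mass. If $\boldsymbol\xi''$ has weight $\lambda$, then $\nu(\boldsymbol\xi)=\lambda\nu(\boldsymbol\xi'')$. At the anchor vertices, $U(L)=\boldsymbol g^\top\boldsymbol\xi$. Convexity of $U$ now proves (6) on all of $\Xi$.

Finally, $U'\ge1/2$ on $[-2u_0,2u_0]$, and $h\to0$ while $\Lambda$ is constant. For large $q$, inequality (6) thus gives

$$
U(Z)\le U(L)-\Lambda\nu/2\le\boldsymbol g^\top\boldsymbol\xi+O(\varepsilon_0).
$$

Taking $\theta=0$ yields $V(\boldsymbol x)\le c+O(\varepsilon_0)=V_0+O(\varepsilon_0)$. $\square$

### 3.2. From formulations to matrices

Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_n$ be a product of nonempty finite sets, and consider a function

$$
f(\boldsymbol z)=\sum_{e\in\mathcal E_0}f_e(\boldsymbol z_e)\ \ge0\quad\forall\boldsymbol z\in\mathcal Z,\qquad\text{where }|f_e|\le1
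\tag{9}
$$

and $\mathcal E_0$ is a nonempty finite family of subsets of $[n]$. Put $F=f+1/2$ and $q'=\lfloor q/\max_i|\mathcal Z_i|\rfloor$. Let $\mathcal W$ be the set of tuples $\omega=(\omega_1,\dots,\omega_n)$ of maps $\omega_i:[q']\to\mathcal Z_i$. The *pattern matrix* of $F$ is

$$
M(\alpha,\omega)=F(\omega(\alpha)),\qquad \omega(\alpha)=(\omega_1(\alpha_1),\dots,\omega_n(\alpha_n)),
$$

with rows $\alpha\in[q']^n$ and columns $\omega\in\mathcal W$. Its *psd rank* is the least order of positive semidefinite matrices $\boldsymbol X_\alpha,\boldsymbol Y_\omega$ with $M(\alpha,\omega)=\operatorname{tr}(\boldsymbol X_\alpha\boldsymbol Y_\omega)$.

Given positive integers $p$ and $j$, the *associated instance* is the one from Proposition 2 with

$$m=n+p,\qquad \mathcal E=\big(e\cup\{n+1,\dots,n+p\}\big)_{e\in\mathcal E_0}.$$

The last $p$ digits create $q^p$ copies of the tables. These copies allow us to remove the binary variables.

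**Lemma 1.** *Fix $f$, $p$ and $j$, and let $q$ be large. Suppose that the associated instance has an $\varepsilon_0$-formulation with at most $q^p$ binary variables.*

*(a) If it has $r$ constraints of width $\ell$, then $M$ is a sum of $O(q(r+N))$ nonnegative matrices of rank at most $\ell+1$.*

*(b) If it is semidefinite of order $r$, then $M$ has psd rank $O(q(r+N))$.*

**Proof.** Regard each $\mathcal Z_i$ as a cyclic group, and fix a surjection $\mathcal A\to[q']\times\mathcal Z_i$. If $a$ is mapped to $(\alpha_i,z_i)$, set $\hat\omega_i(a)=\omega_i(\alpha_i)+z_i$. Every family $(\omega^\gamma)_{\gamma\in\mathcal A^p}$ of elements of $\mathcal W$ defines a first-stage decision through

$$
x_e(\boldsymbol a_e,\gamma)=-f_e\big((\hat\omega^\gamma_i(a_i))_{i\in e}\big).
$$

This decision has $\Phi(\boldsymbol x)\le0$ by (9). By Proposition 2(i), it extends to a feasible point of the formulation with $t\le t^\star:=V_0+(c_1+2)\varepsilon_0$.

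One binary vector occurs in these points for a fraction at least $2^{-q^p}$ of all families. This set of families lies in the product of its $q^p$ coordinate projections. For some $\gamma$, the projection $\mathcal W_0\subseteq\mathcal W$ therefore satisfies $|\mathcal W_0|\ge|\mathcal W|/2$.

Fix this binary vector, add the constraints $\boldsymbol x\in\mathcal X$ and $t\le t^\star$, and call the resulting convex set $\mathcal D$. On $\mathcal D$ we have $V(\boldsymbol x)\le t^\star+\varepsilon_0$. Proposition 2(ii) then gives $\Phi(\boldsymbol x)\le(c_1+3)/(c_2q)\le1/2$. Thus the affine functions

$$H_{\boldsymbol a}=1/2-\varphi_{\boldsymbol x}(\boldsymbol a,\gamma),\qquad\boldsymbol a\in\mathcal A^n,$$

are nonnegative on $\mathcal D$. For each $\omega\in\mathcal W_0$, there is a point $\boldsymbol\chi^\omega\in\mathcal D$ with

$$
M'(\boldsymbol a,\omega):=H_{\boldsymbol a}(\boldsymbol\chi^\omega)=F(\hat\omega_1(a_1),\dots,\hat\omega_n(a_n))\qquad\forall\boldsymbol a\in\mathcal A^n.
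$$

In case (a), $\mathcal D$ is given by $r+N+1$ constraints $A_i(\cdot)\in\mathcal C_i$ of width $\ell$. Replace each $\mathcal C_i$ with the polytope $\operatorname{conv}\{A_i(\boldsymbol\chi^\omega):\omega\in\mathcal W_0\}$. This defines a nonempty polyhedron inside $\mathcal D$. By Farkas' lemma,

$$H_{\boldsymbol a}=\lambda_{\boldsymbol a}+\sum_iH_{\boldsymbol a,i}\circ A_i,$$

where $\lambda_{\boldsymbol a}\ge0$ and each $H_{\boldsymbol a,i}$ is affine on $\mathbb R^\ell$ and nonnegative on the $i$th polytope. So $M'$ is a sum of $r+N+2$ nonnegative matrices of rank at most $\ell+1$.

In case (b), $\mathcal D$ is given by an inequality $A(\cdot)\succeq0$ of order $r+2N+1$. Restrict it to the affine hull of $\mathcal D$ and to the smallest face of the semidefinite cone containing $A(\mathcal D)$. Slater's condition then holds. Conic duality gives $H_{\boldsymbol a}=\lambda_{\boldsymbol a}+\operatorname{tr}(\boldsymbol X_{\boldsymbol a}A(\cdot))$ on $\mathcal D$, with $\lambda_{\boldsymbol a}\ge0$ and $\boldsymbol X_{\boldsymbol a}\succeq0$. So $M'$ has psd rank at most $r+2N+2$.

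It remains to pass from $M'$ to $M$. For any $\omega'\in\mathcal W$, the columns of $M$ indexed by $\mathcal W_0+\omega'$ form a submatrix of $M'$. Indeed, row $\alpha$ corresponds to digits $a_i$ that are mapped to $(\alpha_i,\omega'_i(\alpha_i))$. A random translate of $\mathcal W_0$ contains any given column with probability at least $1/2$. Hence at most $1+\log_2|\mathcal W|=O(q)$ translates cover $\mathcal W$. Assign each column to one translate that contains it. This writes $M$ as a sum of $O(q)$ submatrices of $M'$, padded with zero columns, and both claims follow. $\square$

The next lemma adapts the argument for nonnegative rank in [13, Section 7] to summands of bounded rank.

**Lemma 2.** *Fix $\ell$ and $d<n$. Suppose that $\psi:\mathcal Z\to\mathbb R$ satisfies $\mathbb E[\psi F]<0$ and $\mathbb E[\psi\mid\boldsymbol z_S]\ge0$ for all $S\subseteq[n]$ with $|S|\le d$. If $M$ is a sum of $R$ nonnegative matrices of rank at most $\ell+1$, then $R=\Omega((q/\log q)^{d+1})$.*

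**Proof.** Rescale so that $F\le1$ and $|\psi|\le1$, and write $\mathbb E[\psi F]=-4\eta$. We may assume $R\le q^n$. View rows as functions on $\mathcal W$ with the norm $\mathbb E|\cdot|$, and put $\psi_\alpha(\omega)=\psi(\omega(\alpha))$.

Call a row of a summand *heavy* if its norm is at least $\eta/R$. After normalization, a heavy row is a probability density bounded by $R/\eta$. For each summand, choose a maximal $\eta$-separated set of these densities. They lie in the unit ball of a space of dimension at most $\ell+1$, so a comparison of volumes bounds their number by $(1+2/\eta)^{\ell+1}$. The union $\mathcal G$ of these sets has $O(R)$ elements.

Say that $G\in\mathcal G$ *detects* $\alpha$ if $\mathbb E[G\psi_\alpha]<-\eta$. Suppose that some $\alpha$ is not detected by any $G$. Each heavy row with index $\alpha$ then contributes at least $-2\eta$ times its norm to $\mathbb E[M(\alpha,\cdot)\psi_\alpha]$, and these norms sum to at most $1$. The other rows with index $\alpha$ contribute at least $-\eta$ in total. This gives $-4\eta\ge-3\eta$, a contradiction. So every $\alpha$ is detected.

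We now bound the number of indices detected by a fixed $G$. Call the pairs $(i,\alpha_i)$ the *cells* of $\alpha$. Select detected indices $\alpha^1,\dots,\alpha^T$ for as long as possible, such that each has at most $d$ cells among those of its predecessors. Given the values of $\omega$ at the earlier cells, $\psi_{\alpha^t}$ has nonnegative mean and lies in $[-1,1]$. Jensen's inequality and repeated use of Hoeffding's lemma yield

$$
\exp(T\eta^2)\le\mathbb E\Big[G\exp\Big(-\eta\sum_{t=1}^T\psi_{\alpha^t}\Big)\Big]\le\frac R\eta\exp(T\eta^2/2).
$$

Thus $T=O(\log q)$. By maximality, every index detected by $G$ has at least $d+1$ cells among those selected. At most $T$ cells were selected for each $i$, so $G$ detects a fraction at most $2^n(T/q')^{d+1}$ of all indices. Summing over $\mathcal G$ gives $1=O(R(\log q/q)^{d+1})$. $\square$

### 3.3. Completing the proof

We need a function $f$ for which $d$ is close to $n$, since this determines the exponent of $\varepsilon$. It must also have only $O(n)$ terms, since each term costs policies. Parity constraints on a sparse expanding graph meet both requirements.

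**Lemma 3.** *Let $p\ge4$ and $s\ge2$ be integers, $n=ps$ and $d=(p-3)s+1$. There are a function $f$ of the form (9), with at most $p^2n$ terms of two variables each, and a function $\psi$ satisfying the assumptions of Lemma 2.*

**Proof.** Draw $p^2n$ independent uniform pairs from $[n]^2$. Two given disjoint sets of size $s$ are joined by none of these pairs with probability at most $\exp(-2n)$. There are at most $3^n$ choices of the two sets. After discarding loops and repetitions, we therefore obtain a graph $([n],\mathcal E_0)$ with at most $p^2n$ edges in which any two disjoint sets of size $s$ are joined by an edge.

After deleting a set $S$ of at most $d$ vertices, exactly one component has at least $s$ vertices. Two such components would be adjacent. If there were none, some union of components would have between $s$ and $2s-1$ vertices, and it would not be adjacent to the at least $s$ vertices that remain. Call this component $\mathcal L(S)$. Note that $\mathcal L(S')\subseteq\mathcal L(S)$ whenever $S\subseteq S'$.

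Fix $i_0\in\mathcal L(\emptyset)$. Let $\mathcal Z_i$ consist of the $0/1$ labelings of the edges at $i$ whose sum is odd if $i=i_0$ and even otherwise. For an edge $e$, let $f_e$ be the indicator that its endpoints label it differently, minus $1/|\mathcal E_0|$. The sum of all labels at all vertices is odd, so some edge is labeled inconsistently. Thus $f\ge0$.

For $|S|\le d$, pick $i_1\in\mathcal L(S)$. Draw a uniform labeling of all edges among those that violate the parity requirement exactly at $i_1$. Such labelings exist, as a path from $i_0$ to $i_1$ shows. Let $\mathbb P_S$ be the induced distribution on $\prod_{i\in S}\mathcal Z_i$.

This distribution does not depend on $i_1$, because flipping the labels along a path in $\mathcal L(S)$ moves the violation without changing any edge at $S$. For $S\subseteq S'$ we may thus use the same $i_1$. It follows that $\mathbb P_S$ is a marginal of $\mathbb P_{S'}$.

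Let $\psi_S$ be the density of $\mathbb P_S$ with respect to the uniform distribution, and define

$$
\psi=\sum_{|S|\le d}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\psi_{S'} .
$$

By consistency of the marginals, the inner sum has average zero over any one coordinate in $S$. Möbius inversion therefore gives $\mathbb E[\psi\mid\boldsymbol z_S]=\psi_S\ge0$ for $|S|\le d$. In particular, $\mathbb E[\psi]=1$. Under $\mathbb P_e$, the endpoints of $e$ agree on its label. Hence $\mathbb E[\psi f]=-1$ and $\mathbb E[\psi F]=-1/2$. $\square$

**Proof of Theorem 1.** Set

$$
p=\max\{10,\lceil3/\delta\rceil\},\qquad K_0=8p^4(p+1),\qquad \bar s=\lfloor K/(8p^4)\rfloor,\qquad q=\lfloor Q^{1/(p+3)}\rfloor .
$$

For each $s\in\{p+1,\dots,\bar s\}$, take $f$ from Lemma 3 and consider the associated instance with $j=s$. Its parameters satisfy

$$
m=p(s+1),\quad w=p+2,\quad|\mathcal E|\le p^3s,\quad D\le2p+3,\quad\varepsilon_0(s)=q^{-2(p+1)(s+1)}.
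$$

Proposition 2 requires at most $2(p+1)(2p+4)s+2(2p+5)p^3s\le8p^4s\le K$ policies. It also requires $O(q^{p+2})$ coordinates, which is at most $Q$ for large $Q$. Moreover, $q^p\ge Q^{1-\delta}$ for large $Q$, because $3/(p+3)<\delta$.

Consider an $\varepsilon_0(s)$-formulation of this instance with $r$ constraints of width $\ell$ and at most $Q^{1-\delta}$ binary variables. Lemmas 1(a) and 2 give

$$q(r+N)=\Omega\big((q/\log q)^{(p-3)s+2}\big).$$

Since $N=O(q^{p+2})$ and $p+2\le(p-3)s$, we conclude that

$$
r\ge q^{(p-3)s}
\tag{10}
$$

for large $Q$. Only finitely many $s$ occur, so one threshold on $Q$ serves all of them.

Given $\varepsilon\le Q^{-K_0}$, choose the largest $s\in\{p+1,\dots,\bar s\}$ with $\varepsilon\le\varepsilon_0(s)$. The value $s=p+1$ qualifies, since $\varepsilon_0(p+1)\ge Q^{-2(p+2)}$. The bound (10) then applies to $\varepsilon$-formulations of the corresponding instance. There are two cases.

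If $s=\bar s$, then $(p-3)/(p+3)>1/2$ and $\bar s\ge K/(16p^4)$ imply $r\ge Q^{\bar s/2}\ge Q^{K/K_0}$ for large $Q$.

If $s<\bar s$, then $\varepsilon>\varepsilon_0(s+1)$. Hence $\varepsilon^{-1/2}<q^{(p+1)(s+2)}\le q^{(p+3)s}$, and (10) gives

$$
r\ge\varepsilon^{-\frac{p-3}{2(p+3)}}=\varepsilon^{-\frac12+\frac3{p+3}}\ge\varepsilon^{-1/2+\delta}.\qquad\square
$$

## 4. Semidefinite formulations

Theorem 1 does not cover matrix inequalities of growing order. The same encoding shows that they also cannot give a formulation of size polynomial in $Q$, $K$ and $\log(1/\varepsilon)$, under the same limit on binary variables.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $K_1$ with the following property. Fix a smooth $U$ and $K\ge K_1$. For all sufficiently large $Q$, there is a simplex instance with $Q$ uncertain parameters and $K$ policies such that every semidefinite $Q^{-K}$-formulation with at most $Q^{1-\delta}$ binary variables has order at least $Q^{K/K_1}$.*

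The proof uses two published results. The *sum-of-squares degree* of $F:\{0,1\}^n\to\mathbb R_+$ is the least $d$ such that $F$ is a sum of squares of polynomials of degree at most $d/2$ on $\{0,1\}^n$.

(A) *Grigoriev [8] and Schoenebeck [16].* There are $c_3,c_4>0$ such that, for all large $n$, some unsatisfiable system of at most $c_3n$ parity equations, each in three of $n$ Boolean variables, has the following property. There is a linear functional on the functions on $\{0,1\}^n$ that maps $1$ to $1$, is nonnegative on squares of polynomials of degree at most $c_4n$, and vanishes on the violation indicator of each equation.

(B) *Lee, Raghavendra and Steurer [13, Theorem 1.8].* Fix $F:\{0,1\}^n\to\mathbb R_+$ with sum-of-squares degree $d+2$. The matrix with entries $F(\boldsymbol y_S)$, indexed by the $n$-element sets $S\subseteq[q']$ and the vectors $\boldsymbol y\in\{0,1\}^{q'}$, has psd rank $\Omega((q'/\log q')^{d/4})$.

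**Proof of Theorem 2.** Let $p=\lceil4/\delta\rceil$, $c_5=20+2(2p+7)c_3$, $n=\lfloor K/c_5\rfloor$ and $q=\lfloor Q^{1/(p+4)}\rfloor$. Take $K$ large enough that $n\ge p$ and (A) applies.

Let $f$ be the number of violated equations minus one. This function has the form (9). The functional in (A) maps $F=f+1/2$ to $-1/2$, so $F$ has sum-of-squares degree greater than $2c_4n$. The matrix in (B) is a submatrix of $M$, obtained by taking $\omega_1=\dots=\omega_n$ and increasing tuples $\alpha$.

Consider the associated instance with $j=m=n+p$, so that $D=4$ and $w=p+3$. It requires at most $c_5n\le K$ policies and $O(q^{p+3})$ coordinates, which is at most $Q$ for large $Q$. We also have $q^p\ge Q^{1-\delta}$ for large $Q$, and $\varepsilon_0=q^{-4m-2}\ge Q^{-m}\ge Q^{-K}$. For a formulation of order $r$ as in the theorem, Lemma 1(b) and (B) therefore give

$$
q(r+N)=\Omega\big((q/\log q)^{(c_4n-1)/2}\big),\qquad N=O(q^{p+3}).
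$$

If $K$ is large in terms of $\delta$, it follows that $r\ge q^{c_4n/4}$ for all large $Q$. Since $n\ge K/(2c_5)$, this is at least $Q^{K/K_1}$ for a suitable $K_1$ that depends only on $\delta$. $\square$

At the accuracy $\varepsilon=Q^{-K}$, the bound in Theorem 2 equals $\varepsilon^{-1/K_1}$. We do not determine the optimal exponent for semidefinite formulations. Neither theorem addresses purely binary first-stage decisions, formulations that preserve only the optimal value, or formulations with enough binary variables to encode $\boldsymbol x$ itself.
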